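\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QEDB}{\hfill$\blacksquare$}

\title{How Many Newton Agents Does a Network Need? The Optimal Rate of Hybrid Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heterogeneous network, some agents can often afford a Newton update, others rarely, and others never. We determine how many communication rounds such a network needs to minimize a strongly convex average of local objectives. The result holds for every profile of Newton frequencies and is tight up to logarithmic factors among span methods. Besides the profile, it depends only on the condition number $\kappa$ and a gradient dissimilarity constant $B$. If a fixed fraction $q$ of the agents performs Newton updates, there is a sharp threshold at $q_\star=1-B^{-2}$. Up to the threshold, the worst-case complexity is the $\sqrt\kappa$ of gradient methods. Above it, $q/(B(q-q_\star))$ rounds suffice, with only polylogarithmic dependence on $\kappa$. If the Newton updates instead rotate at random, the threshold disappears, and about $B$ of them per round are as good as a Newton update by every agent, whatever the size of the network.
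\end{abstract}

\section{INTRODUCTION}
The machines in a multi-agent system differ in processing power, memory and energy. A Newton update requires solving a linear system, which is routine for some of them and out of reach for others. Since it produces a message of the same size as a gradient update, it is natural to let capable agents use it to save communication. We ask how much can be saved for the problem
\begin{equation}\label{prob}
\underset{x\in\mathbb{R}^d}{\mathrm{minimize}}\ \Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},
\end{equation}
where the convex function $f_i$ is private to agent $i$, and $f$ has condition number $\kappa$.

First order methods solve (\ref{prob}) in $O(\sqrt\kappa)$ averaging rounds per digit of accuracy, which is optimal \cite{nesterov,scaman}. If the local objectives are unrelated, the same lower bound holds when every agent performs Newton updates \cite{arjevani}. Any saving must therefore depend on how the objectives are related.

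The usual measure is an additive bound $\delta$ on the differences between local Hessians. With local solves, $\sqrt{\delta/\mu}$ rounds per digit are then sufficient and necessary, where $\mu$ is the strong convexity constant \cite{arjevani,kovalev,jiang}. Limited participation is studied under such assumptions in \cite{jiang,wang}. However, $\delta/\mu$ can be of order $\kappa$ even when the objectives differ only by scalar weights. We use a multiplicative measure $B$, modeled on the bounded gradient dissimilarity of federated learning \cite{fedprox,scaffold}.

Hybrid methods let each agent choose its type of update. They were proposed for client-server systems in \cite{fedhybrid}, and for networks in \cite{hippo,dish}. Our starting point is the method HIPPO of Li, Voulgaris and Freris \cite{hippo}, in which the choice may change at every round. The rate in their theorem does not depend on the fraction of Newton agents. They argue informally that a larger fraction is faster, observe this in experiments, and find no clear best fraction once computation is counted.

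\noindent\textbf{Contributions}: Let agent $i$ be able to perform a Newton update with probability $p_i$ in each round, where $p_1\ge\dots\ge p_m$. Define
\begin{gather}
m_\star=m(1-B^{-2}),\qquad \eta_j=B^2\,\frac{j-m_\star}{j},\label{eta}\\
\Gamma=\min_{m_\star<j\le m}\Gamma_j,\qquad
\Gamma_j=\frac{B}{\eta_j}+\frac{B^2}{\eta_j^{3/2}\,j\,p_j},\label{Gamma}
\end{gather}
with $1/0=\infty$. Note that $\eta_j$ is nondecreasing in $j$ and $\eta_m=1$.
\begin{itemize}
\item We give a hybrid method whose linear rate is $\min\{\sqrt\kappa,\Gamma\}$ rounds per digit, up to logarithmic factors, for objectives with Lipschitz Hessians (Theorem \ref{upper}). Agents exchange only vectors.
\item We prove a matching lower bound for every profile $(p_i)$ and every integer value of $m_\star\in[1,m-1]$ (Theorem \ref{lower}). Thus the optimal rate depends only on the slowest $m/B^2$ agents.
\item We deduce a sharp threshold for dedicated Newton agents, and the optimal allocation of a budget of Newton updates (Corollaries \ref{cor1} and \ref{cor2}).
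\end{itemize}
To our knowledge, earlier guarantees for hybrid methods grow polynomially with $\kappa$ on this problem class, and no lower bound depending on the Newton frequencies was available. A threshold depending on $B$ is known for a different question, the number of Byzantine agents that can be tolerated \cite{allouah}.

\noindent\textbf{Notation}: We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{x}_W^2=x^\top Wx$ for $W\succeq0$. For a random vector, $\rms{X}=(\E\norm{X}^2)^{1/2}$. Superscripts index iterations. The minimizer of $f$ is $x^\star$, and all methods start from $x^0=0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{PRELIMINARIES}
\subsection{Proximal operator}
For a differentiable convex function $h$ and $\tau>0$, let
\[
T(x)=\min_u\big\{h(u)+\tfrac\tau2\norm{u-x}^2\big\},
\]
and let $\prox_{h/\tau}(x)$ be the minimizer. The Moreau envelope $T$ is convex, and its gradient
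\begin{equation}\label{moreau}
\nabla T(x)=\tau\big(x-\prox_{h/\tau}(x)\big)=\nabla h\big(\prox_{h/\tau}(x)\big)
\end{equation}
is $\tau$-Lipschitz \cite{bauschke}. With $D_T(x,y)=T(x)-T(y)-\ip{\nabla T(y)}{x-y}$, this implies \cite{nesterov}
\begin{equation}\label{coco}
\norm{\nabla T(x)-\nabla T(y)}^2\le2\tau D_T(x,y).
\end{equation}

\subsection{Problem formulation}
\begin{assumption}\label{a1}
Each $f_i$ is convex and differentiable. The average $f$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. We set $\kappa=M/\mu$.
\end{assumption}
\begin{assumption}\label{a2}
For some $B\ge1$ and all $x,x'$,
\[
\frac1m\sum_{i=1}^m\norm{\nabla f_i(x)-\nabla f_i(x')}^2\le B^2\norm{\nabla f(x)-\nabla f(x')}^2.
\]
\end{assumption}

Every smooth problem has such a constant: if all $\nabla f_i$ are $M'$-Lipschitz, cocoercivity shows that $B^2=M'/\mu$ is admissible. But $B$ need not grow with $\kappa$. If $f_i$ equals $w_i\phi$ plus a linear function, where the weights have mean one, then $B^2=\frac1m\sum_iw_i^2$ is admissible. For quadratics with commuting Hessians, $B^2=m$ is admissible whatever the spectra.

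For quadratics, Assumption \ref{a2} also follows from the standard condition \cite{scaffold}
\[
\frac1m\sum_i\norm{\nabla f_i(x)}^2\le G^2+B^2\norm{\nabla f(x)}^2,
\]
with the same $B$ and any $G$, by letting $x$ tend to infinity along a ray.

\subsection{Hybrid algorithms}
In each \emph{round}, every agent may evaluate one local gradient. With probability $p_i$, independently across agents and rounds, agent $i$ may also perform one \emph{Newton update}, which computes
\[
(\nabla^2f_i(x)+\tau I)^{-1}v
\]
for a query $(x,v)$ and some $\tau>0$. An \emph{exact} Newton update computes $\prox_{f_i/\tau}(x)$ instead. For quadratics, an exact update is a single Newton update. Our method ends each round by averaging $O(1)$ vectors over the network. On a connected graph of diameter $D$, this takes $2D$ exchanges along a spanning tree.

The lower bound permits unlimited communication, but concerns \emph{span methods}: every query vector, and the output, must lie in the span of the answers obtained by all agents in earlier rounds. The coefficients may be arbitrary and random. On quadratics, this class contains our method and HIPPO without a regularizer. An output $x$ is \emph{$\varepsilon$-accurate} if $\rms{x-x^\star}\le\varepsilon\norm{x^0-x^\star}$.

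\section{ALGORITHMIC DEVELOPMENT}
Fix $j>m_\star$ with $p_j>0$, and abbreviate
\[
\eta=\eta_j,\quad p=p_j,\quad b=B/\sqrt\eta,\quad \bar f=\frac1j\sum_{i\le j}f_i.
\]
Only the first $j$ agents will perform Newton updates. Agent $i\le j$ uses each of its opportunities with probability $p/p_i$, so that all of them have frequency $p$. The next lemma shows that these agents can precondition the entire network.

\begin{lemma}\label{lem1}
For any $x,x'$, let $\Delta_i=\nabla f_i(x)-\nabla f_i(x')$. Let $\Delta$ and $\bar\Delta$ be the means of $\Delta_i$ over $i\le m$ and over $i\le j$. Then
\begin{gather}
\tfrac\eta2\norm{\Delta}\le\norm{\bar\Delta}\le2\norm{\Delta},\label{l1a}\\
\norm{\eta\Delta-\bar\Delta}\le\sqrt{1-\eta}\,\norm{\bar\Delta},\label{l1b}\\
\frac1j\sum_{i\le j}\norm{\Delta_i}^2\le b^2\norm{\bar\Delta}^2.\label{l1c}
\end{gather}
\end{lemma}
\textit{Proof}: See Appendix.

\subsection{Newton updating}
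Given $z$ and $v$, the first $j$ agents seek $u$ with $\nabla\bar f(u)\approx\nabla\bar f(z)-v$. As in DANE \cite{dane}, they form
\begin{equation}\label{hi}
h_i=f_i-\ip{\nabla f_i(z)-v}{\cdot},\qquad h=\frac1j\sum_{i\le j}h_i,
\end{equation}
so the task is to make $\nabla h$ small. Algorithm \ref{alg} approximates $\prox_{h/\lambda}(c)$ for a doubling sequence of penalties $\lambda$. At each stage it replaces $h_i$ by its envelope $T_i$, with parameter $\tau$ proportional to $\lambda$. The condition number of a stage is then $b^2$ up to logarithmic factors. The parameters are
\begin{gather*}
J=1+\lceil\log_2(16\kappa/\eta)\rceil,\qquad\varepsilon_0=1/(15J),\\
K=\big\lceil4\varepsilon_0^{-4}\big(b+b^2/(jp)\big)\big\rceil.
\end{gather*}

\begin{algorithm}[t]
\caption{$\mathrm{Sweep}(z,v)$}\label{alg}
\begin{algorithmic}[1]
\State Form $h_i$ as in (\ref{hi}). Set $c=z$, $\lambda=\eta\mu/8$.
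\For{$J$ stages}
\State $\tau=\lambda b^2/\varepsilon_0^2$, \ $\gamma=1/(\lambda\varepsilon_0^2K^2)$, \ $u^0=w^0=c$
\For{$t=1,\dots,K$}
\State $y=\big((t-1)u^{t-1}+2w^{t-1}\big)/(t+1)$
\State Each $i\le j$ joins $\mathcal U^t$ with probability $p$.
\State Each $i\in\mathcal U^t$ computes $\nabla T_i(y)$ by (\ref{moreau}).
\State $G=\lambda(y-c)+\frac1{jp}\sum_{i\in\mathcal U^t}\nabla T_i(y)$
\State $w^t=w^{t-1}-\gamma tG$
\State $u^t=\big((t-1)u^{t-1}+2w^t\big)/(t+1)$
\EndFor
\State $u=u^K$, \ $c\gets(c+u)/2$, \ $\lambda\gets2\lambda$
\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

The routine $\mathrm{Solve}(z,v,\xi)$ repeats the following $\lceil\log_2(1/\xi)\rceil$ times and returns the last $u$:
\[
u=\mathrm{Sweep}(z,v),\quad v\gets v+\nabla\bar f(u)-\nabla\bar f(z),\quad z\gets u.
\]

\subsection{Hybrid updating}
The other agents contribute only through $\nabla f$. The basic outer iteration is
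\begin{equation}\label{plain}
x^{t+1}=\mathrm{Solve}\big(x^t,\eta\nabla f(x^t),\eta/8\big).
\end{equation}
For quadratics we add momentum. With $\rho=\frac{2-\sqrt\eta}{2+\sqrt\eta}$ and $x^{-1}=x^0$, the iteration is
\begin{equation}\label{heavy}
\begin{aligned}
s^t&=\mathrm{Solve}\big(x^t,\nabla f(x^t),\xi\big)-x^t,\\
x^{t+1}&=x^t+2(1-\rho)^2s^t+\rho^2(x^t-x^{t-1}).
\end{aligned}
\end{equation}
It is restarted every $N$ steps, with $N$ and $\xi$ specified in the Appendix. For objectives with Lipschitz Hessians, we apply (\ref{heavy}) to the local quadratic Taylor models inside a damped Newton method.

\begin{remark}
Several components are known. Doubling the penalty while averaging the centers is the recursive regularization of \cite{allenzhu,lanouyang}. The inner loop is accelerated stochastic approximation \cite{lan}, and bounds for it in terms of the variance at the minimizer appear in \cite{woodworth}. Iteration (\ref{heavy}) is an inexact second order Richardson method \cite{golub}. Inequality (\ref{l1b}) says that $\nabla f$ and $\nabla\bar f$ are near in the sense of Campanato \cite{campanato}. We prove the estimates that we need.
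\end{remark}

\section{ANALYSIS}
Assumptions \ref{a1} and \ref{a2} hold throughout. We first bound the error of one stage, and then that of a sweep.

\begin{lemma}\label{lem2}
Consider a stage of Algorithm \ref{alg} with center $c$ and penalty $\lambda$, and let $\bar u=\prox_{h/\lambda}(c)$. Conditionally on the earlier stages, its output satisfies
\[
\lambda\rms{u-\bar u}\le\tfrac52\varepsilon_0\big(\norm{v}+\norm{\nabla h(\bar u)}\big).
\]
\end{lemma}
\textit{Proof}: See Appendix.

\begin{lemma}\label{lem3}
For $\xi\le1/2$, the point $u=\mathrm{Solve}(z,v,\xi)$ satisfies
\[
\rms{\nabla\bar f(u)-\nabla\bar f(z)+v}\le\xi\norm{v}.
\]
It is computed in $O(\sqrt\eta\,\Gamma_jJ^5\log(1/\xi))$ rounds.
\end{lemma}
\textit{Proof}: See Appendix.

\begin{theorem}\label{upper}
Let $R=\min\{\sqrt\kappa,\Gamma\}$ and $\varepsilon\le1/3$.

(a) If the $f_i$ are quadratic, an $\varepsilon$-accurate point is computed in
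\[
O\big(R\log^8(2\kappa)\log(1/\varepsilon)\big)\quad\text{rounds}.
\]

(b) Suppose that the $f_i$ have $L$-Lipschitz Hessians, and that an agent may evaluate a Hessian-vector product in place of a gradient. Then the expected number of rounds is
\[
O\Big(R\log^8(2\kappa)\Big[\log\frac1\varepsilon+\frac{L\norm{\nabla f(x^0)}}{\mu^2}\Big]\Big).
\]

(c) With exact Newton updates and no assumption on Hessians, the bound in (a) holds with $\Gamma$ replaced by $\Gamma'=\min_{j>m_\star}\eta_j^{-1/2}\Gamma_j$.
\end{theorem}
\textit{Proof}: See Appendix.

We turn to the lower bound. As in \cite{nesterov,arjevani}, the objective couples the coordinates along a path, and a method must discover them in order. To limit the progress made by a Newton update, we must split that agent's Hessian into short blocks. Deleting links of the path, as in \cite{arjevani}, is affordable for agents that hold little curvature. For the others it would violate Assumption \ref{a2}. The following lemma cuts a path by a perturbation whose size is inversely proportional to its length. It combines the folding operator of Coifman and Meyer \cite{coifman} with a correction that keeps constant vectors in the kernel.

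\begin{lemma}\label{lem4}
There is a universal constant $C_0$ with the following property. Let $W$ be the Laplacian of the path on $2\ell$ sites, $\ell\ge1$. Then there is a symmetric matrix $E$ such that
\[
W+E\succeq0,\qquad\norm{Ex}\le(C_0/\ell)\norm{x}_W\quad\text{for all }x.
\]
Moreover, $W+E$ commutes with an orthogonal projection $P$ that fixes the first coordinate vector and annihilates the last.
\end{lemma}
\textit{Proof}: See Appendix.

\begin{theorem}\label{lower}
Let $m_\star\in[1,m-1]$ be an integer, let $(p_i)$ be any profile, and suppose that $R=\min\{\sqrt\kappa,\Gamma\}\ge8$. For every $T\ge1$ there are strongly convex quadratics $f_i$, satisfying Assumptions \ref{a1} and \ref{a2}, on which the output $x$ of any span method after $T$ rounds obeys
\[
\E\norm{x-x^\star}^2\ge\frac14\exp\Big(-\frac{CT\log^{5/2}m}{R}\Big)\norm{x^0-x^\star}^2,
\]
where $C$ is universal. Hence $\varepsilon$-accuracy, for $\varepsilon\le1/3$, requires $\Omega(R\log(1/\varepsilon)/\log^{5/2}m)$ rounds.
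\end{theorem}
\textit{Proof}: See Appendix.

For integer $m_\star\ge1$, the two theorems identify $\min\{\sqrt\kappa,\Gamma\}$ as the optimal number of rounds per digit, up to logarithmic factors. We evaluate it in two cases.

\begin{corollary}[Dedicated Newton agents]\label{cor1}
Let $m_\star\ge1$ be an integer and $q_\star=1-B^{-2}$. Let $qm$ agents have $p_i=1$ and the others $p_i=0$. If $q\le q_\star$, then $\Gamma=\infty$. Otherwise
\[
\frac{q}{B(q-q_\star)}\le\Gamma\le\frac{2q}{B(q-q_\star)}.
\]
\end{corollary}

\begin{corollary}[Optimal allocation]\label{cor2}
Among all profiles with $\sum_ip_i=Q$ expected Newton updates per round, $\Gamma$ is minimized by $p_i=Q/m$, where it equals $B+B^2/Q$.
\end{corollary}
\textit{Proofs}: See Appendix.

The speedup is therefore linear in $Q$ until $Q\approx B$, and then saturates. With $Q=B\le m$, a digit costs about $B$ rounds and about $B^2$ Newton updates in the entire network.

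\begin{remark}
The results have the following limits. They concern the worst case over data, and do not cover the nonsmooth regularizer allowed in \cite{hippo}. If $m_\star>1$ is not an integer, Theorem \ref{lower} applies after lowering $B$ so that $m_\star$ becomes $\lfloor m_\star\rfloor$, and the two bounds need not match. Theorem \ref{upper}(c) has the correct threshold, and is tight whenever the minimizing $\eta_j$ is bounded away from zero, as it is for uniform profiles. We do not know whether its extra factor $\eta_j^{-1/2}$ is necessary near the threshold.
\end{remark}

\section{EXAMPLE}
Table \ref{tab} evaluates (\ref{Gamma}) for $m=1000$ and $B^2=10$, so that $m_\star=900$. Nine hundred dedicated Newton agents leave the worst-case complexity at $\sqrt\kappa$. One Newton update per round, rotating at random, makes it polylogarithmic in $\kappa$. These values are not simulation results. We have not optimized the constants or logarithmic factors, and make no claim about the practical speed of Algorithm \ref{alg}.

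\begin{table}[h]
\centering
\caption{Values of $\Gamma$ for $m=1000$ and $B^2=10$.}\label{tab}
\begin{tabular}{lcc}
\hline
Profile & Newton updates per round & $\Gamma$\\
\hline
dedicated & 900 & $\infty$\\
dedicated & 901 & 294\\
dedicated & 950 & 6.0\\
dedicated & 1000 & 3.2\\
uniform & 1 & 13.2\\
uniform & 10 & 4.2\\
\hline
\end{tabular}
\end{table}

\section*{APPENDIX}

\textit{Proof of Lemma \ref{lem1}}: The case $j=m$ is immediate. Let $q=j/m<1$ and $V=\frac1j\sum_{i\le j}\norm{\Delta_i-\bar\Delta}^2$. Split the variance of all the $\Delta_i$ within and between the groups $i\le j$ and $i>j$. Dropping the variance within the second group, Assumption \ref{a2} gives
\[
qV+\tfrac{q}{1-q}\norm{\bar\Delta-\Delta}^2\le(B^2-1)\norm{\Delta}^2.
\]
From (\ref{eta}) we have
\begin{equation}\label{ident}
B^2-1=\tfrac{q}{1-q}(1-\eta)=q(B^2-\eta).
\end{equation}
Therefore
\[
(1-q)V+\norm{\bar\Delta-\Delta}^2\le(1-\eta)\norm{\Delta}^2.
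\]
This implies (\ref{l1a}), since $\sqrt{1-\eta}\le1-\eta/2$. Expanding the square and multiplying by $\eta$ turns the same inequality into
\[
(1-q)\eta V+\norm{\eta\Delta-\bar\Delta}^2\le(1-\eta)\norm{\bar\Delta}^2.
\]
This gives (\ref{l1b}). By (\ref{ident}), it also gives $V\le(B^2/\eta-1)\norm{\bar\Delta}^2$, which is (\ref{l1c}). \QEDB

\medskip
\textit{Proof of Lemma \ref{lem2}}: Write $\avg$ for the mean over $i\le j$. Let $g_i=\nabla h_i(\bar u)$, $\sigma^2=\avg\norm{g_i}^2$ and $Y=\norm{v}+\norm{\nabla h(\bar u)}$. Since $\nabla h_i(z)=v$ for every $i$, (\ref{l1c}) gives
\[
\sigma^2\le\norm{\nabla h(\bar u)}^2+(b^2-1)\norm{\nabla h(\bar u)-v}^2\le b^2Y^2.
\]

Part (i): smoothing error. Let $\tilde u$ minimize $\Phi=\avg T_i+\frac\lambda2\norm{\cdot-c}^2$. By (\ref{moreau}), the vector $\tilde g_i=\nabla T_i(\tilde u)$ equals $\nabla h_i(\tilde u-\tilde g_i/\tau)$. Optimality gives $\avg g_i=\lambda(c-\bar u)$ and $\avg\tilde g_i=\lambda(c-\tilde u)$. Averaging the monotonicity inequalities
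$\ip{\tilde g_i-g_i}{\tilde u-\tilde g_i/\tau-\bar u}\ge0$, we obtain
\[
\lambda\tau\norm{\tilde u-\bar u}^2\le\avg\ip{g_i-\tilde g_i}{\tilde g_i}\le\sigma^2/4.
\]
In particular the middle term is nonnegative. With the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{smooth}
\lambda\norm{\tilde u-\bar u}\le\varepsilon_0Y/2,\qquad\avg\norm{\tilde g_i}^2\le\sigma^2.
\end{equation}

Part (ii): optimization error. Let $a_t=\gamma t$ and $S_t=\gamma t(t+1)/2$. The choice of $K$ ensures that, for $t\le K$,
\[
2\tau a_t^2\le S_t,\qquad a_t\le jp/(4\tau).
\]
Condition on the history before step $t$. Then $G$ has mean $g=\nabla\Phi(y)$. By (\ref{coco}) and (\ref{smooth}), its variance $V$ satisfies
\[
V\le\tfrac1{jp}\avg\norm{\nabla T_i(y)}^2\le\tfrac2{jp}\big(\sigma^2+2\tau D_\Phi(\tilde u,y)\big).
\]
Hence
\begin{equation}\label{var}
a_t^2V\le a_t\sigma^2/(2\tau)+a_tD_\Phi(\tilde u,y).
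\end{equation}
Since $u^t=y-(a_t^2/S_t)G$ and $\nabla\Phi$ is $2\tau$-Lipschitz,
\[
S_t\E\Phi(u^t)\le S_t\Phi(y)-\tfrac{a_t^2}2(\norm{g}^2-V).
\]
Expanding the update of $w^t$ gives
\begin{align*}
\tfrac12\E\norm{w^t-\tilde u}^2={}&\tfrac12\norm{w^{t-1}-\tilde u}^2+a_t\ip{g}{\tilde u-w^{t-1}}\\
&+\tfrac{a_t^2}2(\norm{g}^2+V).
\end{align*}
Finally, $a_t(\tilde u-w^{t-1})=a_t(\tilde u-y)+S_{t-1}(u^{t-1}-y)$, so convexity yields
\begin{multline*}
S_t\Phi(y)+a_t\ip{g}{\tilde u-w^{t-1}}\\
\le S_{t-1}\Phi(u^{t-1})+a_t\big(\Phi(\tilde u)-D_\Phi(\tilde u,y)\big).
\end{multline*}
Add the last three displays and use (\ref{var}). The quantity
\[
S_t\big(\Phi(u^t)-\Phi(\tilde u)\big)+\tfrac12\norm{w^t-\tilde u}^2
\]
then increases in expectation by at most $a_t\sigma^2/(2\tau)$ at step $t$. Sum over $t$, and use the $\lambda$-strong convexity of $\Phi$ together with $S_K\ge1/(2\lambda\varepsilon_0^2)$:
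\[
\lambda^2\E\norm{u-\tilde u}^2\le2\varepsilon_0^2\lambda^2\norm{c-\tilde u}^2+\varepsilon_0^2Y^2.
\]
By (\ref{smooth}), $\lambda\norm{c-\tilde u}\le(1+\varepsilon_0/2)Y$. Thus $\lambda\rms{u-\tilde u}\le2\varepsilon_0Y$, and (\ref{smooth}) completes the proof. \QEDB

\medskip
\textit{Proof of Lemma \ref{lem3}}: A sweep takes $O(JK)$ rounds, and $b+b^2/(jp)=\sqrt\eta\,\Gamma_j$. It therefore suffices to show that one sweep achieves $\rms{\nabla h(u)}\le\norm{v}/2$.

Index the stages by $s$, and put
\[
y_s=\nabla h(\bar u_s)=\lambda_s(c_s-\bar u_s),\qquad e_s=\lambda_s\norm{u_s-\bar u_s}.
\]
Since $c_1=z$, monotonicity gives $\ip{v-y_1}{y_1}\ge0$, so $\norm{v-y_1}\le\norm{v}$. By (\ref{l1a}), $\norm{z-\bar u_1}\le2\norm{v}/(\eta\mu)$. Hence $\norm{y_1}\le\norm{v}/4$.

The map $c\mapsto\nabla h(\prox_{h/\lambda_{s+1}}(c))$ is $2\lambda_s$-Lipschitz. It takes the value $y_s$ at
\[
\bar u_s+y_s/\lambda_{s+1}=(c_s+\bar u_s)/2,
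\]
and the value $y_{s+1}$ at $(c_s+u_s)/2$. Therefore $\norm{y_{s+1}-y_s}\le e_s$ for $s<J$. This also holds for $s=J$ if we define $y_{J+1}=\nabla h(u_J)$, because $\nabla h$ is $2M$-Lipschitz by (\ref{l1a}) and $\lambda_J\ge2M$.

If $\rms{y_s}\le\norm{v}/2$, then Lemma \ref{lem2} gives
\[
\rms{e_s}\le\tfrac{15}4\varepsilon_0\norm{v}=\norm{v}/(4J).
\]
By induction, $\rms{y_{s+1}}\le(\frac14+\frac{s}{4J})\norm{v}$ for $s\le J$, as required. \QEDB

\medskip
\textit{Proof of Theorem \ref{upper}}: If the minimum in the bound is $\sqrt\kappa$, use Nesterov's method, for which $\norm{x^t-x^\star}^2\le(\kappa+1)e^{-t/\sqrt\kappa}\norm{x^0-x^\star}^2$ \cite{nesterov}. Otherwise choose the minimizing $j$. Then $1/\eta\le\Gamma_j\le\sqrt\kappa$, so $J=O(\log(2\kappa))$. It suffices to reduce the gradient norm by the factor $\varepsilon/\kappa$. Write $r^t=\nabla f(x^t)$.

Part (a): Let $A=\nabla^2f$ and $\bar A=\nabla^2\bar f$. By (\ref{l1a}), $\bar A$ is invertible and the singular values of $Z=A\bar A^{-1}$ lie in $[1/2,2/\eta]$. Since $A^{-1/2}ZA^{1/2}$ is positive definite, the eigenvalues of $Z$ are real and lie in the same interval. Define $X$ by
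\[
2\rho X=(1+\rho^2)I-2(1-\rho)^2Z.
\]
Because $4(1-\rho)^2/\eta=(1+\rho)^2$, the symmetric matrix $A^{-1/2}XA^{1/2}$ has spectrum in $[-1,1]$. The Chebyshev polynomials of the second kind therefore satisfy $\norm{U_t(X)}\le\sqrt\kappa\,(t+1)$.

By Lemma \ref{lem3}, $\bar As^t=-r^t+e^t$ with $\rms{e^t}\le\xi\rms{r^t}$. For $\hat r^t=\rho^{-t}r^t$, iteration (\ref{heavy}) becomes
\[
\hat r^{t+1}=2X\hat r^t-\hat r^{t-1}+\hat e^t,
\]
where $\hat e^t=2(1-\rho)^2\rho^{-t-1}Ze^t$. As $\rho\in[1/3,1)$,
\[
\rms{\hat e^t}\le\tfrac{(1+\rho)^2}{\rho}\,\xi\rms{\hat r^t}\le6\xi\rms{\hat r^t}.
\]
The solution of the recursion is
\[
\hat r^t=\big(U_t(X)-\rho U_{t-1}(X)\big)r^0+\sum_{s<t}U_{t-1-s}(X)\hat e^s.
\]
Hence $\Theta=\max_{0\le t\le N}\rms{\hat r^t}$ satisfies
\[
\Theta\le3\sqrt\kappa N\norm{r^0}+6\sqrt\kappa N^2\xi\,\Theta.
\]
With $\xi=1/(12\sqrt\kappa N^2)$ and $\rho\le e^{-\sqrt\eta}$, we obtain
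\[
\rms{r^N}\le6\sqrt\kappa Ne^{-N\sqrt\eta}\norm{r^0}.
\]
Choose $N=O(\eta^{-1/2}\log(2\kappa))$ so that this is at most $\norm{r^0}/4$. By Lemma \ref{lem3}, such a cycle takes $O(\Gamma_j\log^7(2\kappa))$ rounds, and $O(\log(\kappa/\varepsilon))$ cycles suffice.

Part (b): At the current point $x$, let $g=\nabla f(x)$ and $A=\nabla^2f(x)$. Letting $x'\to x$ in Assumption \ref{a2} shows that the quadratic Taylor models of the $f_i$ at $x$ satisfy both assumptions. Their gradients require Hessian-vector products, and their proximal maps require one Newton update.

One cycle of part (a), started at $x$, gives $s$ with $\rms{g+As}\le\norm{g}/4$. So $\norm{g+As}\le\norm{g}/2$ with probability at least $3/4$. We test this and rerun the cycle until it holds. Then $\norm{s}\le3\norm{g}/(2\mu)$. With $\beta=\min\{1,\mu^2/(5L\norm{g})\}$,
\begin{align*}
\norm{\nabla f(x+\beta s)}&\le(1-\beta/2)\norm{g}+\tfrac L2\beta^2\norm{s}^2\\
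&\le(1-\beta/4)\norm{g}.
\end{align*}
A step with $\beta<1$ lowers the gradient norm by at least $\mu^2/(20L)$. Every other step multiplies it by at most $3/4$. Counting both kinds proves the claim.

Part (c): Apply Lemma \ref{lem1} to consecutive iterates of (\ref{plain}), and let $e=\bar\Delta+\eta r^t$. Then $\eta r^{t+1}=(\eta\Delta-\bar\Delta)+e$, so (\ref{l1b}) gives
\[
\norm{r^{t+1}}\le\sqrt{1-\eta}\,\norm{r^t}+2\norm{e}/\eta.
\]
By Lemma \ref{lem3}, $\rms{e}\le\eta^2\rms{r^t}/8$. Hence $\rms{r^{t+1}}\le(1-\eta/4)\rms{r^t}$. We need $O(\eta^{-1}\log(\kappa/\varepsilon))$ steps, each taking $O(\sqrt\eta\,\Gamma_j\log^6(2\kappa))$ rounds. \QEDB

\medskip
\textit{Proof of Lemma \ref{lem4}}: Index the sites by the half-integers $|t|\le\ell-\frac12$. With the convention $x_{\pm(\ell+1/2)}=x_{\pm(\ell-1/2)}$, we have $(Wx)_t=2x_t-x_{t-1}-x_{t+1}$ at every site. Let $(Sx)_t=x_{-t}$ and
\[
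\alpha(t)=\frac\pi4\cdot\frac{\sin(\pi t/(2\ell))}{\cos(\pi/(4\ell))}.
\]
This function is odd, respects the convention, and equals $\pm\pi/4$ at the end sites. Also $\alpha'=O(1/\ell)$ and $\alpha''=-(\pi/(2\ell))^2\alpha$. We regard functions of $\alpha$ as vectors or as diagonal matrices. The matrix $U=\cos\alpha+(\sin\alpha)S$ rotates each pair $(x_t,x_{-t})$, so it is orthogonal.

Let $V$ multiply even vectors entrywise by $(W\cos\alpha)/\cos\alpha$, and odd vectors by $(W\sin\alpha)/\sin\alpha$. Both multipliers are even, so $V$ is symmetric and commutes with $S$. Both are $O(\ell^{-2})$. Indeed, $(\cos\alpha)''=O(\ell^{-2})$ and $(\sin\alpha)''=O(|t|\ell^{-3})$, while at the sites $\cos\alpha\ge1/\sqrt2$, $|\sin\alpha|\ge|t|/(2\ell)$ and $|t|\ge1/2$. Define
\[
E=U^\top(W-V)U-W.
\]

Positivity. Restrict $W-V$ to even or to odd vectors, and use the coordinates $t>0$. The result is a symmetric matrix $Q$ with nonpositive off-diagonal entries. It annihilates a positive vector $u$, namely $\cos\alpha$ or $\sin\alpha$. Thus
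\[
y^\top Qy=\sum_{s<t}|Q_{st}|\,u_su_t\,(y_s/u_s-y_t/u_t)^2\ge0,
\]
and $W+E\succeq0$. Since $U\mathbf 1=\cos\alpha+\sin\alpha$, we also get $E\mathbf 1=0$.

The projection. The matrix $W+E$ commutes with the symmetric involution
\[
U^\top SU=(\cos2\alpha)S-\sin2\alpha.
\]
This acts as $+1$ on the first coordinate vector and as $-1$ on the last. Take $P=(I+U^\top SU)/2$.

The norm bound. With $\delta_\pm=\alpha(t\pm1)-\alpha(t)$, entry $t$ of $(U^\top WU-W)x$ equals
\[
\sum_\pm\big[(1-\cos\delta_\pm)\,x_{t\pm1}-(\sin\delta_\pm)\,x_{-(t\pm1)}\big].
\]
Here $\delta_\pm=O(1/\ell)$ and $\delta_++\delta_-=O(\ell^{-2})$. The entry is therefore $(\sin\delta_+)(x_{-t+1}-x_{-t-1})$ plus three entries of $x$ with coefficients $O(\ell^{-2})$. It follows that
\[
\norm{Ex}=O\big(\norm{x}_W/\ell+\norm{x}/\ell^2\big).
\]
As $E\mathbf 1=W\mathbf 1=0$, we may assume $x\perp\mathbf 1$. The smallest positive eigenvalue of $W$ is $4\sin^2(\pi/(4\ell))\ge\ell^{-2}$, so $\norm{x}\le\ell\norm{x}_W$. \QEDB

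\medskip
\textit{Proof of Theorem \ref{lower}}: By scaling, take $\mu=1$. Write $k=m_\star$ and $s=m-k$, so that $B^2=m/s$ and $B^2k/m=B^2-1$. Set
\[
H=\lceil2+\log_2m\rceil,\quad C_1=192+16C_0^2,\quad a=\frac{R^2}{C_1H},
\]
and note that $\sum_{j>k}1/(j-k)\le H$. Let $r=68H^2T$ and $d=2r$, and let $W$ be the Laplacian of the path on $d$ sites. We construct $f_i(x)=\frac12x^\top A_ix-x_1$ with mean Hessian $A=I+aW$. Then $I\preceq A\preceq\kappa I$, because $1+4a\le R^2\le\kappa$.

Part (i): three classes of agents. If $R\le4B$, let $n=m$. Otherwise let $n$ be the largest $j\ge k$ with $\eta_j\le2B/R$, where $\eta_k=0$. In this second case $\eta_n<1/2$. In both cases
\begin{equation}\label{theta}
\theta:=\eta_n\le4B/R\le B^2/2.
\end{equation}
Call the agents $j\le n$ \emph{fast}. Call $j>n$ \emph{intermediate} if $\eta_j<1/2$, and \emph{slow} otherwise. Denote these two sets by $\mathcal I$ and $\mathcal S$. For $j>n$ we have $B/\eta_j<R/2$ and $\Gamma_j\ge R$, so
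\begin{equation}\label{pj}
p_j\le\frac{2}{R\sqrt{\eta_j}\,(j-k)}.
\end{equation}
Since $\eta_j=\frac{m(j-k)}{sj}$, the inequality $\eta_j<1/2$ forces both $j-k<s/2$ and $j<2k$. Hence $|\mathcal I|\le s/2\le|\mathcal S|$ when $n<m$.

Part (ii): the instance. For $j\in\mathcal I$, let $\ell_j$ be the power of two in $[R\sqrt{\eta_j},2R\sqrt{\eta_j})$. It is an integer because $\eta_j>2/R$. As $\eta_j\ge1/m$, the $\ell_j$ take at most $H$ distinct values.

For each such value $\ell$, divide the sites, from the left, into blocks of length $4H\ell$. Call the last $2\ell$ sites of each complete block an \emph{$\ell$-window}. Let $E_j$ act on every $\ell_j$-window as the matrix of Lemma \ref{lem4}, and as zero elsewhere. Then $W+E_j\succeq0$ and $\norm{E_jx}\le(C_0/\ell_j)\norm{x}_W$. Using $1/\eta_j\le2k/(B^2(j-k))$ on $\mathcal I$, we get
\begin{equation}\label{Esum}
\sum_{j\in\mathcal I}\norm{E_jx}^2\le\frac{2C_0^2k}{C_1aB^2}\norm{x}_W^2.
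\end{equation}

Write $W=W_1+W_2$, where $W_1$ and $W_2$ collect the odd and the even links. If $\theta>0$, then $n\ge k+1\ge2$. Split the fast agents into two groups with proportions $\pi_1,\pi_2\ge1/3$, and give them $X_i=W_1/\pi_1$ and $X_i=W_2/\pi_2$, respectively. If $\theta=0$, give them $X_i=W$. For the remaining agents, let
\[
X_i=W+E_i\ \ (i\in\mathcal I),\qquad X_i=W-\bar E\ \ (i\in\mathcal S),
\]
where $\bar E=|\mathcal S|^{-1}\sum_{j\in\mathcal I}E_j$. Put $w_i=\theta$ for $i\le n$, and $w_i=\frac{m-n\theta}{m-n}\le2B^2$ for $i>n$. Finally, define
\[
A_i=\tfrac12I+w_i\big(\tfrac12I+aX_i\big).
\]
The $w_i$ have mean one, and the $X_i$ have mean $W$ both over $i\le n$ and over $i>n$. So the mean of the $A_i$ is $A$.

Clearly $A_i\succeq\frac12I$ for $i\notin\mathcal S$. For the slow agents, the Cauchy--Schwarz inequality and $|\mathcal I|\le|\mathcal S|$ give
\begin{equation}\label{Ebar}
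|\mathcal S|\,\norm{\bar Ex}^2\le\sum_{j\in\mathcal I}\norm{E_jx}^2.
\end{equation}
With (\ref{Esum}) and $|\mathcal S|B^2\ge m/2$, this yields $\norm{\bar Ex}^2\le(2/a)\norm{x}_W^2$. Hence $a|x^\top\bar Ex|\le\frac12\norm{x}^2+a\norm{x}_W^2$, and again $A_i\succeq\frac12I$.

Part (iii): verification of Assumption \ref{a2}. We must show that
\[
\frac1m\sum_i\norm{(A_i-A)x}^2\le(B^2-1)\norm{Ax}^2.
\]
We have
\[
A_i-A=(w_i-1)\big(\tfrac12I+aW\big)+aw_i(X_i-W).
\]
On each of the groups $i\le n$ and $i>n$, the weight $w_i$ is constant and $X_i-W$ sums to zero. So the cross terms cancel, and we can bound the two terms separately.

The mean of $(w_i-1)^2$ is zero if $n=m$. Otherwise it equals $\frac{n}{m-n}(1-\theta)^2$, which is at most $B^2-1$ by (\ref{ident}). The first term therefore contributes at most
\[
(B^2-1)\norm{\tfrac12x+aWx}^2\le(B^2-1)\big(\norm{Ax}^2-a\norm{x}_W^2\big).
\]

For the second term, note that $W_1^2=2W_1$ and $W_2^2=2W_2$. Also, (\ref{eta}) and (\ref{theta}) give $\frac nm=\frac{B^2-1}{B^2-\theta}\le\frac{2(B^2-1)}{B^2}$. The fast agents thus contribute at most
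\[
6\tfrac nm\theta^2a^2\norm{x}_W^2\le\tfrac{192}{C_1}(B^2-1)a\norm{x}_W^2.
\]
By (\ref{Esum}) and (\ref{Ebar}), the others contribute at most
\[
\frac{8B^4a^2}{m}\sum_{j\in\mathcal I}\norm{E_jx}^2\le\frac{16C_0^2}{C_1}(B^2-1)a\norm{x}_W^2.
\]
By the choice of $C_1$, the three bounds sum to $(B^2-1)\norm{Ax}^2$.

Part (iv): progress per round. Let $\mathcal V_t$ be the span of the first $\min\{t,d\}$ coordinate vectors. Call a site \emph{free} if it lies in no window. Windows come at the ends of their blocks, so those of a given length cover at most $t/(2H)$ of the first $t$ sites. Hence at least half of those sites are free. Let $\mathcal F_\nu=\mathcal V_t$, where $t$ is the $\nu$-th free site, and let $\mathcal F_\nu=\mathbb R^d$ if there is no such site. Then $\mathcal V_1\subseteq\mathcal F_\nu\subseteq\mathcal V_{2\nu}$.

Suppose that all earlier answers lie in $\mathcal F_\nu=\mathcal V_t$, with $t$ free.
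\begin{itemize}
\item No window contains $t$, so every $A_i$ maps $\mathcal V_t$ into $\mathcal V_{t+1}$. All gradients and Hessian-vector products therefore lie in $\mathcal F_{\nu+1}$.
\item For a fast agent, $A_i$ is block diagonal with blocks of size at most two. Its Newton update lies in $\mathcal F_{\nu+1}$.
\item For $j\in\mathcal I$, consider the first $\ell_j$-window after $t$. Take the span of the sites to its left together with the range of its projection $P$. This subspace is invariant under $A_j$: the window's block commutes with $P$, all links and windows to its left act inside the subspace, and all those to its right act on the orthogonal complement. It lies between $\mathcal V_t$ and $\mathcal V_{t+4H\ell_j}$. If there is no such window, then $d\le t+4H\ell_j$. In either case, the Newton update lies in $\mathcal F_{\nu+4H\ell_j}$.
\end{itemize}
The same inclusions hold for exact Newton updates.

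Let $\nu$ equal $1+T$, plus $4H\ell_j$ for every Newton opportunity of an agent $j\in\mathcal I$ during the $T$ rounds. If no slow agent has an opportunity, the output lies in $\mathcal F_\nu$. By (\ref{pj}),
\[
\E\nu\le1+T+16H^2T\le17H^2T,
\]
so $2\nu\le r$ with probability at least $1/2$. For slow agents, (\ref{pj}) gives $p_j\le1/2$ and $\sum_{j\in\mathcal S}p_j\le3H/R$. So none of them has an opportunity with probability at least $e^{-6HT/R}$, independently of $\nu$. Consequently
\begin{equation}\label{event}
\mathbb P(x\in\mathcal V_r)\ge\tfrac12e^{-6HT/R}.
\end{equation}

Part (v): the minimizer. Define $\zeta>0$ by $\cosh\zeta=1+1/(2a)$, so that $\zeta\le1/\sqrt a$. Substitution shows that $x^\star_t$ is a positive multiple of $\cosh((d+\frac12-t)\zeta)$. Hence $e^{-\zeta}x^\star_t\le x^\star_{t+1}\le x^\star_t$. Since $d=2r$, every $x\in\mathcal V_r$ satisfies
\[
\norm{x-x^\star}^2\ge\sum_{t>r}(x_t^\star)^2\ge\tfrac12e^{-2r/\sqrt a}\norm{x^\star}^2.
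\]
Combining this with (\ref{event}) and $2r/\sqrt a=136\sqrt{C_1}\,H^{5/2}T/R$ proves the theorem. \QEDB

\medskip
\textit{Proof of Corollary \ref{cor1}}: If $q\le q_\star$, then $p_j=0$ for every $j>m_\star$. Otherwise the finite $\Gamma_j$ are those with $m_\star<j\le qm$. For these, the second term in (\ref{Gamma}) equals $1/(\sqrt{\eta_j}(j-m_\star))$, which is at most the first term $B/\eta_j$. The first term is smallest at $j=qm$, where it equals $q/(B(q-q_\star))$. \QEDB

\medskip
\textit{Proof of Corollary \ref{cor2}}: Since $\eta_j\le1$ and $jp_j\le Q$, every $\Gamma_j$ is at least $B+B^2/Q$. The uniform profile attains this value at $j=m$. \QEDB

\end{document}
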